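# A short proof of the risk bounds for wavelet trend estimation with polynomial-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann and Leucht (2025) estimate a trend of bounded variation by thresholding in a Haar-type basis. They obtain a mean squared error of order $n^{-2/3}\log n$ under a cumulant condition, and of order $n^{-2/3}$ under a tail majorization with a finite fourth moment. We give a short, self-contained proof of both results, for the same estimators and under the same assumptions. The signal and the noise are each handled by interchanging two summations and adding up geometric series. The bounds hold for every sample size and have explicit constants.

## 1. Introduction

This note concerns the recovery of a possibly discontinuous trend from a time series whose errors may be dependent and may have no moments beyond the fourth. For Gaussian errors, Donoho and Johnstone (1998) showed that wavelet shrinkage attains the minimax rate $n^{-2/3}$ over classes of bounded variation. Delyon and Juditsky (1996) and Averkamp and Houdré (2005) studied thresholding for non-Gaussian noise. Neumann and Leucht (2025), referred to below as NL, proposed thresholds that grow like $2^{j/2}$ with the scale $j$, so that fourth moments suffice.

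With these thresholds, a scale-by-scale analysis gives $O(n^{-2/3})$ for each of about $\log n$ scales. The difficulty in the main theorem of NL, their Theorem 4.2, is to sum over the scales without losing this logarithm. For the signal, NL divide the dyadic intervals into two classes, show that membership passes to ancestors in one class and to descendants in the other, and extract a boundary family from each. They then estimate two sums organized around these families. For the noise, they cut each tail integral into dyadic shells and rearrange the resulting double series. Their signal estimate is closely related to the weighted weak-$\ell^1$ inequalities of Cohen, Dahmen, Daubechies and DeVore (2003); see Remark 1. Continuous counterparts of those inequalities were proved with covering and stopping time arguments by Brezis, Seeger, Van Schaftingen and Yung (2021).

The proof given here selects no families of intervals and uses no shells. We share the cost of each wavelet coefficient among the increments of the trend in its support. The shares received by any one increment are dominated by two geometric series. The noise term needs one more geometric series, summed under the integral sign. Interchanging sums in this way is a familiar device in dyadic harmonic analysis, and splitting a sum over scales into two geometric series is in the spirit of Hedberg (1972). The contribution is the observation that nothing more is needed here. The estimator, the assumptions and the rates are due to NL. Our Lemmas 3.1 and 6.1 are versions of their elementary Theorem 3.1(i) and Lemma 7.2, and we prove them in full. No cited result is used in any proof.

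Section 2 describes the model, and Section 3 states a deterministic bound for one thresholded coefficient. The basis, the estimator and the theorems follow in Section 4, where Lemma 4.1 and Theorems 4.1 and 4.2 carry the numbers of their counterparts in NL. The proofs are in Section 5. Section 6 contains a moment computation that is needed only for Theorem 4.1.

## 2. Assumptions and a preview of the main results

Let $n\ge2$, and let $x_1<\dots<x_n$ be arbitrary non-random time points. The data are
$$
Y_t=m_0(x_t)+\varepsilon_t,\qquad t=1,\dots,n.
$$
Put $d_1=0$ and $d_t=|m_0(x_t)-m_0(x_{t-1})|$ for $t\ge2$. The condition on the trend is

**(A1)** $\quad \mathrm{TV}(m_0;\{x_1,\dots,x_n\})=\sum_{t=1}^n d_t\le C_0$.

For the errors there are two alternative conditions. The first is

**(A2)** The errors have mean zero and finite fourth moments, and
$$
\sup_s\sum_t|\operatorname{cov}(\varepsilon_s,\varepsilon_t)|\le C_1,\qquad
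\sup_s\sum_{t,u,v}|\operatorname{cum}(\varepsilon_s,\varepsilon_t,\varepsilon_u,\varepsilon_v)|\le C_2,
$$
where cum is the joint cumulant. The second condition, (A2′), refers to wavelet coefficients and is stated in Section 4.2.

We identify functions on the design with vectors in $\mathbb R^n$ and write
$$
\langle f,g\rangle=\frac1n\sum_{t=1}^n f(x_t)g(x_t),\qquad \|f\|^2=\langle f,f\rangle .
$$
The loss $\|\widehat m_n-m_0\|^2$ will be bounded, for every realization of the errors, by three terms: the noise at coarse scales, a deterministic term of order $n^{-2/3}$, and the fine-scale noise that exceeds half the threshold. Both theorems follow by taking expectations in this one inequality, which is (5.2) below.

## 3. Thresholding a single coefficient

The following bound separates signal from noise. It applies to hard and soft thresholding at level $2\tau$, among other rules.

**Lemma 3.1.** *Let $\tau>0$ and $y=\theta+\xi$. Suppose that $\widehat\theta=0$ if $|y|<2\tau$, and that $|\widehat\theta-y|\le2\tau$ otherwise. Then*
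$$
(\widehat\theta-\theta)^2\le 9\min\{\theta^2,\tau^2\}+9\,\xi^2\,\mathbb 1(|\xi|>\tau).
$$

## 4. Main results

### 4.1. The Haar-type basis

We recall the basis of NL, which is an unbalanced Haar basis in the sense of Girardi and Sweldens (1997); see also Fryzlewicz (2007). It depends on the design only through the order of the points. Define $J_n$ by $2^{J_n}<n\le2^{J_n+1}$. For $j\ge0$, the blocks
$$
B_{j,k}=\{t\in\{1,\dots,n\}:\ (k-1)2^{-j}<t/n\le k2^{-j}\},\qquad k=1,\dots,2^j,
$$
partition $\{1,\dots,n\}$. Their sizes satisfy $n_{j,k}<n2^{-j}+1$, so that
$$
n_{j,k}\le 2n2^{-j}\quad(j\le J_n),\qquad n_{J_n+1,k}\le1. \tag{4.1}
$$
Let $\mathcal I_n$ consist of the pairs $(j,k)$ for which both children $B_{j+1,2k-1}$ and $B_{j+1,2k}$ of $B_{j,k}$ are nonempty. By (4.1) this forces $j\le J_n$. For such a pair, $\psi_{j,k}$ is the vector
$$
\frac{\mathbb 1_{B_{j+1,2k-1}}}{n_{j+1,2k-1}}-\frac{\mathbb 1_{B_{j+1,2k}}}{n_{j+1,2k}}
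$$
divided by its norm.

Together with $\phi_0\equiv1$, these vectors form an orthonormal basis. They are orthogonal because each $\psi_{j,k}$ sums to zero and, of any two distinct ones, one is constant on the support of the other. A vector orthogonal to $\phi_0$ and to all $\psi_{j,k}$ sums to zero over every block, by induction on $j$, and hence vanishes by (4.1).

### 4.2. The nonlinear wavelet estimator and its risk

The true and the empirical coefficients are
$$
\alpha_0^0=\langle m_0,\phi_0\rangle,\quad \beta^0_{j,k}=\langle m_0,\psi_{j,k}\rangle,\qquad
\widetilde\alpha_0=\langle Y,\phi_0\rangle,\quad \widetilde\beta_{j,k}=\langle Y,\psi_{j,k}\rangle .
$$
Fix any $K>0$, set $t_{n,j}=Kn^{-2/3}2^{j/2}$, and define $J_n^*$ by $2^{J_n^*-1}<n^{1/3}\le2^{J_n^*}$. The estimator is
$$
\widehat m_n=\widetilde\alpha_0\,\phi_0+\sum_{(j,k)\in\mathcal I_n}\widehat\beta_{j,k}\,\psi_{j,k}.
$$
Here $\widehat\beta_{j,k}=\widetilde\beta_{j,k}$ for $j<J_n^*$. For $j\ge J_n^*$, the $\widehat\beta_{j,k}$ are any statistics with
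$$
\widehat\beta_{j,k}=0\ \text{ if }|\widetilde\beta_{j,k}|<t_{n,j},\qquad
|\widehat\beta_{j,k}-\widetilde\beta_{j,k}|\le t_{n,j}\ \text{ otherwise}. \tag{4.2}
$$

The next lemma controls the signal at all scales at once.

**Lemma 4.1.** *Under (A1), for every $\lambda>0$,*
$$
\sum_{(j,k)\in\mathcal I_n}\min\{(\beta^0_{j,k})^2,\ \lambda^22^j\}\le4\lambda C_0 .
$$

**Remark 1.** Up to constants, Lemma 4.1 is equivalent to the weak-type bound
$$
\sum_{(j,k)\in\mathcal I_n}2^j\,\mathbb 1(|\beta^0_{j,k}|>\lambda2^{j/2})\le 4C_0/\lambda\qquad\text{for all }\lambda>0 .
$$
One direction follows by dropping terms, the other by multiplying by $2\lambda$ and integrating. This bound is a discrete Haar version of the one-dimensional inequality of Cohen et al. (2003) with weight exponent $\gamma=-1$. We therefore claim no novelty for the inequality itself.

**Theorem 4.1.** *Under (A1) and (A2), with $C_3=3C_1^2+C_2$,*
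$$
E\|\widehat m_n-m_0\|^2\le\Big(2C_1+18KC_0+\frac{36\,C_3}{K^2}\log_2n\Big)\,n^{-2/3}.
$$

To state the second noise condition, let
$$
Z_{j,k}=\sqrt n\,(\widetilde\beta_{j,k}-\beta^0_{j,k}),\qquad
L_n=(\widetilde\alpha_0-\alpha^0_0)^2+\frac1n\sum_{(j,k)\in\mathcal I_n:\ j<J_n^*}Z_{j,k}^2 .
$$
These quantities depend on the errors only.

**(A2′)**

(i) $EL_n\le C_4\,n^{-2/3}$.

(ii) There is a measure $\nu$ on $[0,\infty)$ with $C_5:=\int x^4\,\nu(dx)<\infty$ such that
$$
P(|Z_{j,k}|>x)\le\nu\big((x,\infty)\big)\qquad\text{for all }x\ge0\text{ and all }(j,k)\in\mathcal I_n\text{ with }j\ge J_n^*.
$$

NL write the majorant as $1-G(x)$ and allow $dG$ to have total mass other than one. This is (ii) with $\nu=dG$. The normalization $G(\infty)=1$ is implicit in their condition and is used in their proof; without it, $G\equiv0$ would be admissible and the condition would be empty.

**Theorem 4.2.** *Under (A1) and (A2′),*
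$$
E\|\widehat m_n-m_0\|^2\le\Big(C_4+18KC_0+\frac{72\,C_5}{K^2}\Big)\,n^{-2/3}.
$$

Both bounds depend on $m_0$ only through $C_0$. Taking the supremum over all trends satisfying (A1) gives Theorems 4.1 and 4.2 of NL.

**Remark 2.** Two theorems are needed, because the logarithm cannot be removed from a bound that is uniform over (A2). The following example, in which the error law depends on $n$, shows this. It is not used elsewhere.

Take $m_0=0$ and put $b_j=2\sqrt n\,t_{n,j}$ and $c_j=1-b_j^{-2}$. There are $\frac23\log_2n-O(1)$ scales with $J_n^*\le j<J_n$ and $b_j\ge2$, and each carries $2^j$ wavelets. At these scales let $Z_{j,k}$ be symmetric, with
$$
P(|Z_{j,k}|=b_j)=b_j^{-4},\qquad P\big(|Z_{j,k}|=\sqrt{2/c_j}\big)=c_j^2/2,
$$
and with the remaining mass at zero. Let $\sqrt n\,\widetilde\alpha_0$ and the other $Z_{j,k}$ be standard normal, and let all these variables be independent. Each has mean 0, variance 1 and fourth moment 3. The error vector is an orthogonal transform of them, so it satisfies (A2) with $C_1=1$ and $C_2=0$.

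On the event $|Z_{j,k}|=b_j$, condition (4.2) gives $|\widehat\beta_{j,k}|\ge t_{n,j}$. Each of the above scales therefore adds at least $2^jt_{n,j}^2b_j^{-4}=n^{-2/3}/(16K^2)$ to the risk.

## 5. Proofs of the main results

**Proof of Lemma 3.1.** If $|\theta|<\tau$ and $|\xi|\le\tau$, then $\widehat\theta=0$ and the left-hand side is $\theta^2=\min\{\theta^2,\tau^2\}$. In every other case the right-hand side is at least $9\max\{\tau^2,\xi^2\}$. This suffices, because $|\widehat\theta-y|\le2\tau$ always holds, and so $|\widehat\theta-\theta|\le2\tau+|\xi|\le3\max\{\tau,|\xi|\}$. ∎

**Proof of Lemma 4.1.** For $0\le j\le J_n$ and $1\le k\le2^j$ put
$$
v_{j,k}=\sum_{t\in B_{j,k}}d_t,\qquad r_{j,k}=2^{-j}v_{j,k}/\lambda .
$$
Let $(j,k)\in\mathcal I_n$. On $B_{j,k}$ the trend stays within $v_{j,k}/2$ of a constant. The unit vector $\psi_{j,k}$ is supported on this block and is orthogonal to constants. The Cauchy–Schwarz inequality and (4.1) thus give
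$$
(\beta^0_{j,k})^2\le\frac{n_{j,k}}n\cdot\frac{v_{j,k}^2}4\le2^{-j}v_{j,k}^2 .
$$
Blocks with $v_{j,k}=0$ therefore contribute nothing. For the others, $2^{-j}v_{j,k}^2=\lambda v_{j,k}r_{j,k}$ and $\lambda^22^j=\lambda v_{j,k}/r_{j,k}$. Hence the sum in the lemma is at most
$$
\lambda\sum_{(j,k):\ v_{j,k}>0}v_{j,k}\min\{r_{j,k},r_{j,k}^{-1}\}
=\lambda\sum_{t:\ d_t>0}d_t\sum_{(j,k):\ t\in B_{j,k}}\min\{r_{j,k},r_{j,k}^{-1}\}. \tag{5.1}
$$
The blocks containing a given $t$ are nested, with one at each scale. Along this chain $v_{j,k}$ does not increase, so $r_{j,k}$ is at least halved from each scale to the next. The values $r_{j,k}\le1$ in the chain thus add up to at most $1+\frac12+\frac14+\dots=2$, and so do the reciprocals of the values $r_{j,k}>1$. The inner sum on the right of (5.1) is at most 4, and (A1) completes the proof. ∎

**Proof of Theorems 4.1 and 4.2.** Put $\lambda=Kn^{-2/3}/2$ and $a=1/(n\lambda^2)=4n^{1/3}/K^2$. Expand the loss by Parseval's identity. To each coefficient with $j\ge J_n^*$ apply Lemma 3.1, with $\tau=t_{n,j}/2=\lambda2^{j/2}$ and $\xi=Z_{j,k}/\sqrt n$. Summing the signal terms by Lemma 4.1 gives
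$$
\|\widehat m_n-m_0\|^2\le L_n+18KC_0\,n^{-2/3}+\frac9n\,R_n, \tag{5.2}
$$
where
$$
R_n=\sum_{(j,k)\in\mathcal I_n:\ j\ge J_n^*}h_j(|Z_{j,k}|),\qquad h_j(x)=x^2\,\mathbb 1(2^j<ax^2)\quad(x\ge0).
$$
Scale $j$ contributes at most $2^j$ terms to $R_n$.

*Suppose that (A2′) holds.* For $y>0$, the set $\{h_j>y\}$ is an open half-line, so $P(h_j(|Z_{j,k}|)>y)\le\nu(h_j>y)$. Integration over $y$ gives $Eh_j(|Z_{j,k}|)\le\int h_j\,d\nu$. Consequently,
$$
ER_n\le\int x^2\sum_{j\ge0:\ 2^j<ax^2}2^j\ \nu(dx)\le2a\int x^4\,\nu(dx)=2aC_5 .
$$
Inserting this and (A2′)(i) into (5.2) proves Theorem 4.2.

*Suppose that (A2) holds.* Lemma 6.1 below applies to $\sqrt n(\widetilde\alpha_0-\alpha_0^0)$ and to every $Z_{j,k}$, because the basis vectors have norm one. Since $L_n$ has at most $2^{J_n^*}<2n^{1/3}$ terms, we get $EL_n\le2C_1n^{-2/3}$. Since $h_j(x)\le a2^{-j}x^4$, each scale contributes at most $aC_3$ to $ER_n$. There are at most $\log_2n$ such scales, as $J_n^*\ge1$ and $J_n<\log_2n$. Inserting these bounds into (5.2) proves Theorem 4.1. ∎

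## 6. An auxiliary result

**Lemma 6.1.** *Assume (A2), and let $Z=\sum_tw_t\varepsilon_t$ with $\sum_tw_t^2=1$. Then $EZ^2\le C_1$ and $EZ^4\le3C_1^2+C_2$.*

**Proof.** Covariances and cumulants are symmetric in their arguments. From $|w_sw_t|\le(w_s^2+w_t^2)/2$ we get
$$
EZ^2\le\sum_sw_s^2\sum_t|\operatorname{cov}(\varepsilon_s,\varepsilon_t)|\le C_1 .
$$
Likewise, $|w_sw_tw_uw_v|\le(w_s^4+w_t^4+w_u^4+w_v^4)/4$ gives
$$
EZ^4-3(EZ^2)^2=\sum_{s,t,u,v}w_sw_tw_uw_v\operatorname{cum}(\varepsilon_s,\varepsilon_t,\varepsilon_u,\varepsilon_v)\le C_2\sum_sw_s^4\le C_2 . \qquad ∎
$$
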